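# Minimax Rates for Private One-Shot Federated Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how accurately conformal prediction sets can be calibrated in one round of communication with an untrusted server. There are $m$ agents, each holding $n$ scores discretized into $B$ bins, and each message must be $\varepsilon$-differentially private. We prove a lower bound on the excess coverage of every protocol. We then construct protocols that match it for all $m,n,B$ and $\varepsilon\le1$, up to a factor polynomial in $\log n$ and $\log\log B$. The optimal rate has four regimes: with few agents it is the rate of a trusted curator, and in an intermediate range it decreases only as $m^{-1/4}$. It also separates $n=1$ from $n=2$. A fixed accuracy requires of order $\log^2B$ agents with one score each, but only $(\log B)^{1+o(1)}$ agents with two. Finally, we show that the privacy cost of quantile-of-quantiles methods cannot decrease by more than a constant factor as long as $m\le\sqrt B$.

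## 1. Introduction

Conformal prediction (CP) turns a predictor into a prediction set by thresholding a score at a quantile of calibration scores (Vovk et al., 2005). In federated learning, these scores are spread over several agents. Humbert et al. (2023) showed that one message per agent is enough for valid coverage: each agent reports a local quantile, and the server selects a quantile of the reports. They also gave a differentially private version, FedCP²-QQ.

Without privacy, this approach loses little. Its training-conditional coverage can be kept within $O(1/\sqrt{mn})$ of the target, as if the data were pooled (Humbert et al., 2024). The private version is less well understood. It raises the local quantile level by about $\log(mB)/(n\varepsilon)$, which does not shrink when agents are added. A trusted curator would pay only $\log B/(mn\varepsilon)$. We ask how much of this gap is unavoidable.

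**Contributions.** We show that, for $n\ge2$, the smallest achievable excess coverage is

$$
\frac1{\sqrt{mn}}+\frac{\log B}{mn\varepsilon}+\frac{\sqrt{\log B}}{n\varepsilon\sqrt m}+\min\left\{\frac{\log B}{n\varepsilon\sqrt m},\ \frac1{n\,(m\varepsilon^2)^{1/4}}\right\},
$$

capped at a constant and up to powers of $\log(n\log B)$. The first three terms follow from standard arguments. The last one is caused by the single round. For $n=1$, we obtain the rate $\log B/(\varepsilon\sqrt m)$ up to constants. The lower bounds allow messages of any length and shared randomness. The main upper bound relies on a nonlinear statistic in which an agent's own scores stand in for the queries that an interactive server would have sent.

## 2. Background and Related Work

### 2.1 Private Quantile-of-Quantiles

Fix a score function $s$, built independently of the calibration data, with values in $(e_0,e_B]$, and bin edges $e_0<\dots<e_B$. We identify a score with the index of its bin. Let $\mu$ be the law of this index on $[B]=\{1,\dots,B\}$, and let $F$ be its c.d.f. A calibration method returns $\hat q\in[B]$ and the set

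$$\widehat{\mathcal C}(X)=\{y:s(X,y)\le e_{\hat q}\}.$$

Given $\hat q$, its coverage is $F(\hat q)$.

An agent's mechanism is $\varepsilon$-private if replacing one of its $n$ scores multiplies the probability of any event by at most $e^\varepsilon$. This is the notion called $\varepsilon$-LDP by Humbert et al. (2023). In FedCP²-QQ, each agent selects one bin by the exponential mechanism, following Angelopoulos et al. (2022). The server returns an order statistic of these bins. The method is proved to be private and marginally valid, but its optimality is not studied.

### 2.2 Related Work in Private Quantile Estimation

The closest results concern $n=1$. Edmonds et al. (2020) characterize non-interactive estimation of linear queries, including c.d.f.s, through a factorization norm. Aamand et al. (2025) show that a quantile with error $\eta$ needs of order $\log B/(\varepsilon\eta)^2$ users under sequential interaction. Without interaction, they obtain the lower bound $\log^2B/(\varepsilon\eta)^2$, up to powers of $\log(1/\eta)$. Liu et al. (2026) give sharp rates for whole c.d.f.s and quantile functions, also with one observation per user. We will see that the $\log^2B$ barrier does not extend to $n=2$.

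The usual non-interactive tool is the hierarchical histogram (Dwork et al., 2010; Cormode et al., 2019), which Srinivasan et al. (2025) use for federated CP. The private federated methods of Plassier et al. (2023) and Cai et al. (2025) use many rounds.

We borrow two further ideas. The kernel $1/r$ in our lower bound is the classical witness for the logarithmic norm of triangular truncation (Kwapień and Pełczyński, 1970). Our main protocol follows heavy paths in a binary tree. In centralized privacy, common prefixes of pairs of points and heavy paths have been used by Bun et al. (2015), Kaplan et al. (2020) and Bernardini et al. (2025).

## 3. Limits of Private One-Shot Calibration

### 3.1 Setup and Objective

Each of $m$ agents holds $n$ scores, and all scores are i.i.d. with law $\mu$. A *protocol* may use a public random seed independent of the data. Given the seed, each agent independently applies an $\varepsilon$-private mechanism to its scores and sends the result. The server computes $\hat q$ from the seed and the messages. Throughout, $\alpha\in(0,1)$, $\varepsilon\in(0,1]$, $\delta\in(0,1/10]$ and $B\ge2$.

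**Definition 3.1.** A protocol is *$(\eta,\delta)$-accurate* if, for every $\mu$, with probability at least $1-\delta$,

$$F(\hat q)\ge1-\alpha\qquad\text{and}\qquad F(\hat q-1)\le1-\alpha+\eta.\tag{1}$$

We write $\eta^*$ for the infimum of all $\eta>0$ for which an $(\eta,1/10)$-accurate protocol exists.

The first inequality is training-conditional validity. The second bounds the excess coverage, apart from the mass of the last bin, which a threshold cannot split. Always returning $B$ shows that $\eta^*\le\alpha$.

Let $b$ be the smallest power of two with $b\ge\max\{4,\log_2B\}$, so that $b\asymp\log B$. Set

$$\sigma=\frac1{\varepsilon\sqrt m},\qquad R=\frac1{\sqrt{mn}}+\frac1n\left(\frac b{m\varepsilon}+\sqrt b\,\sigma+\min\{b\sigma,\sqrt\sigma\}\right).$$

Below, $C$ denotes an absolute constant and $c>0$ a constant depending only on $\alpha$. Both may change from line to line.

### 3.2 Main Contribution: The Minimax Rate

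**Theorem 3.2.**

1. If $n\ge2$, then $\;c\min\{1,R\}\le\eta^*\le C\log^6(nb)\,R$.
2. If $n\ge2$ and $m\varepsilon^2\ge b^4$, the factor $\log^6(nb)$ can be replaced by $\sqrt{\log b}$. If also $n\varepsilon^2\le2$, it can be replaced by $1$.
3. If $n=1$, then $\;c\min\{1,b\sigma\}\le\eta^*\le Cb\sigma$.

The lower bounds are proved in Appendix A.1, and the upper bounds follow from Section 4. For $n\ge2$, privacy adds the following term to the sampling error $1/\sqrt{mn}$.

| Number of agents | Order of the privacy term |
|---|---|
| $m\le b$ | $b/(mn\varepsilon)$ |
| $b\le m\le b^2/\varepsilon^2$ | $\sqrt b/(n\varepsilon\sqrt m)$ |
| $b^2/\varepsilon^2\le m\le b^4/\varepsilon^2$ | $1/(n\sqrt\varepsilon\,m^{1/4})$ |
| $m\ge b^4/\varepsilon^2$ | $b/(n\varepsilon\sqrt m)$ |

**Particular cases.** The first row is the rate of a trusted curator holding all $mn$ scores. In the last row, the privacy term is below the sampling error exactly when $n\varepsilon^2\gtrsim\log^2B$. Adding agents does not relax this condition.

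Now fix $\alpha$, $\varepsilon$ and a small enough $\eta$, and let $B\to\infty$. With $n=1$, the necessary and sufficient number of agents is $\Theta(\log^2B)$. With $n=2$, it is $\Omega(\log B)$ and $O(\log B\,(\log\log B)^{12})$.

**Origin of the last term.** Place a small mass $\omega$ either just left or just right of a random bin, at distance $r$ with probability proportional to $1/r$. An accurate protocol must detect the side. A single score from this mass carries a signal of order $\varepsilon/b$, because the Hilbert transform is bounded on $\ell_2$. Two such scores can carry a signal of order $\varepsilon$, but an agent holds two only with probability about $(n\omega)^2$. Detection therefore requires $n\omega/b+(n\omega)^2\gtrsim\sigma$.

### 3.3 Limits of Quantile-of-Quantiles

The next result applies to FedCP²-QQ under any tuning, and to any variant with a different local mechanism.

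**Proposition 3.3.** Suppose that each message is one bin and that the server returns one of the bins it received. If the protocol is $(\eta,1/10)$-accurate, then

$$\eta\ge\min\left\{\frac\alpha3,\ \frac{1-\alpha}3,\ \frac{\log(0.9B/m)}{6n\varepsilon}\right\}.$$

See Appendix A.2 for the proof. For $m\le\sqrt B$, such a method pays the same order of privacy cost as a single agent working alone.

## 4. Protocols Attaining the Rate

### 4.1 From a C.d.f. Estimate to a Prediction Set

Pad the domain with empty bins and view it as the $2^b$ leaves of a binary tree. Each node is an interval of leaves, and the root has depth $0$. The *cut* of an internal node is the last leaf of its left child.

Fix a precision $\gamma\le\alpha/2$ and put $p=1-\alpha+\gamma$. Given an estimate $\widehat F$, the server descends from the root, moving left at a cut $t$ if and only if $\widehat F(t)\ge p$. It returns the leaf reached, capped at $B$. If the precision required below exceeds $\alpha/2$, the server simply returns $B$.

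Call a cut $t$ *misjudged* if $F(t)\ge p+\gamma$ and $\widehat F(t)<p$, or if $F(t)<p-\gamma$ and $\widehat F(t)\ge p$. In both cases $|\widehat F(t)-F(t)|>\gamma$.

**Lemma 4.1.** There are two leaves, depending only on $(F,\alpha,\gamma)$, with the following property. If none of the at most $2b$ cuts of their ancestors is misjudged, then (1) holds with $\eta=2\gamma$.

The proof is in Appendix A.3. The lemma lets us control $\widehat F$ at $2b$ fixed points only.

### 4.2 Many Agents

The *tree protocol* is the standard hierarchical histogram. It assigns a separate group of $\lfloor m/b\rfloor$ agents to each depth $1,\dots,b$. Each agent releases its counts in all nodes at that depth, with independent Laplace noise of scale $2/\varepsilon$. Averaging and normalizing gives an unbiased estimate $\hat\mu(v)$ for each node. An interval is the disjoint union of its maximal nodes, at most two per depth, and we extend $\hat\mu$ by summation. Set $\widehat F(t)=\hat\mu([1,t])$.

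**Proposition 4.2.** If $m\ge b$ and $n\varepsilon^2\le2$, the tree protocol is $(\eta,1/10)$-accurate with $\eta=Cb\sigma/n$.

For larger $n$, splitting the agents among depths inflates the sampling variance by a factor $b$. The *anchor protocol* avoids this by applying the tree only to intervals of small mass. Each agent uses three disjoint subsamples of size $N=\lfloor n/3\rfloor$.

> **Algorithm 1 (anchor estimate).**
>
> 1. Let $F_j$ be the empirical c.d.f. of agent $j$'s first subsample. The agent releases $A_j\in[B]$, drawn with probability proportional to $\exp\{-\frac{\varepsilon N}2\operatorname{dist}(p,[F_j(a-1),F_j(a)])\}$.
> 2. On the second subsample, it counts the scores $<A_j$ and those $\le A_j$. It adds Laplace noise of scale $2/\varepsilon$ to each count, divides by $N$, and releases the results $D_j^-$ and $D_j^+$.
> 3. It sends the tree protocol's message for the third subsample.
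> 4. The server takes $\widehat F(t)$ to be the average over $j$ of $D_j^++\hat\mu((A_j,t])$ if $t\ge A_j$, and of $D_j^--\hat\mu((t,A_j))$ otherwise.

Let $k$ be the smallest odd integer at least $8\log(2b/\delta)$. The anchor protocol runs Algorithm 1 on $k$ disjoint teams of $\lfloor m/k\rfloor$ agents and takes the pointwise median.

**Theorem 4.3.** If $n\ge3$ and $m\ge kb$, the anchor protocol is $\varepsilon$-private and $(\eta,\delta)$-accurate with

$$\eta=C\sqrt{\log(b/\delta)}\left(\frac1{\sqrt{mn}}+\frac{b\sigma}n\right).$$

Both results are proved in Appendix A.4.

**Remark 4.4.** With $b$ rounds, the server could ask a fresh group of $\lfloor m/b\rfloor$ agents for a noisy count at each cut it visits. If $n\varepsilon^2\le2$ and $m\ge kb$, a median of $k$ averages and Lemma 4.1 give $\eta=C\sqrt{kb}\,\sigma/n$. The last term of $R$ is thus a cost of having only one round.

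### 4.3 Fewer Agents

The tree protocol adds up $b$ noisy counts along a path. We now cross many depths with a single count.

A *block* is a pair $(w,v)$ in which $v$ is a descendant of $w$ lying $h$ levels below it, where $h\in\{1,2,4,\dots,b\}$ divides the depth of $w$. Its two *sides* are the parts of $w$ to the left and to the right of $v$. Write $N_j(\cdot)$ for the counts of agent $j$, and $x(\cdot)=n\mu(\cdot)$. Put $\Lambda=\log(nb/\delta)$ and $K=\lceil96\Lambda\rceil$. For a side $I$ of $(w,v)$, define

$$\Phi_j(w,v,I)=N_j(I)\,\min\left\{1,\frac{K\,N_j(v)}{N_j(w)}\right\},\qquad\text{with }0/0=0.\tag{2}$$

An agent thus reports the count beside $v$ only when it holds a score in $v$.

**Lemma 4.5.** Let $n\ge2$.

1. Replacing one score changes each coordinate of $\Phi_j$ by at most $6K$. It changes the whole vector, over all blocks and sides, by at most $\Delta=6K(1+\log_2b)\log n$ in $\ell_1$ norm.
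2. Let $\kappa(x)=1-(1-x/n)^{n-1}$. If $x(v)\ge x(w)/6$, then $|\mathbb E\,\Phi_j(w,v,I)-x(I)\,\kappa(x(v))|\le b^{-2}$.

The proof is in Appendix A.5. By the first part, all blocks can be released together with little noise. By the second, the server can cross any block along which the mass drops by at most a constant factor.

The *jump protocol* uses these facts as follows. Put $g=\max\{1,\lfloor m/b\rfloor\}$ and $r=\lceil b/m\rceil$. Assign each depth to $g$ agents, with at most $r$ depths per agent. For a large enough absolute constant $C_0\ge1$, set

$$u_0=\frac{C_0r}\varepsilon\left(\sqrt{\frac\Lambda g}+\frac\Lambda g\right),\qquad u_1=C_0\Lambda^4\sigma,\qquad u=100u_0+\sqrt{u_1}.$$

> **Algorithm 2 (jump estimate).**
>
> *Agents.* Agent $j$ releases its node counts at its assigned depths, with independent Laplace noise of scale $4r/\varepsilon$. It also releases $\Phi_j$, with independent Laplace noise of scale $2\Delta/\varepsilon$.
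>
> *Server.* Let $\hat x(v)$ be the average reported count of $v$, clipped to $[0,n]$, with $\hat x(\text{root})=n$. Let $\widehat\Phi$ be the average of the $m$ noisy vectors. The *side estimate* of $x(I)$ is $\widehat\Phi(w,v,I)/\kappa(\hat x(v))$, or $0$ if the denominator vanishes.
>
> To evaluate $\widehat F(t)$, let $v_0\supset\dots\supset v_b=\{t\}$ be the path to $t$. Set $(y_-,y_+)=(0,n)$, run Visit$(0,b)$, and return $y_+/n$.
>
> *Visit$(i,h)$* applies the first relevant rule:
>
> 1. If $\hat x(v_i)<u$, halt the whole recursion.
> 2. If $\hat x(v_{i+h})\ge\hat x(v_i)/4$, use the block $(v_i,v_{i+h})$. Add its left side estimate to $y_-$, and subtract its right side estimate from $y_+$.
> 3. If $h>1$, run Visit$(i,h/2)$ and then Visit$(i+h/2,h/2)$.
> 4. Otherwise, let $v'$ be the sibling of $v_{i+1}$. The node $v_{i+1}$ is a side of $(v_i,v')$; call its side estimate $z$. Set $y_+\leftarrow y_-+z$ if $v_{i+1}$ is a left child, and $y_-\leftarrow y_+-z$ otherwise.

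**Theorem 4.6.** If $n\ge2$ and $m\varepsilon^2\le b^4$, the jump protocol is $\varepsilon$-private and $(\eta,\delta)$-accurate with $\eta=C\Lambda^6R$.

Theorem 4.6 is proved in Appendix A.6. We can now deduce the upper bounds of Theorem 3.2 by taking $\delta=1/10$.

- If $n\ge2$ and $m\varepsilon^2\le b^4$, apply Theorem 4.6.
- If $n\ge2$ and $m\varepsilon^2\ge b^4$, then $b\sigma\le\sqrt\sigma$ and $m\ge b^4\ge kb$. Apply Theorem 4.3 when $n\ge3$, and Proposition 4.2 when $n\varepsilon^2\le2$, which includes $n=2$.
- If $n=1$, apply Proposition 4.2 when $m\ge b$. Otherwise $b\sigma\ge1$ and the bound is trivial.

**Remark 4.7.** For $\delta<\alpha$, running a protocol at miscoverage level $\alpha-\delta$ also gives marginal coverage at least $(1-\delta)(1-\alpha+\delta)\ge1-\alpha$. Theorems 4.3 and 4.6 depend on $\delta$ only through logarithms.

## 5. Discussion

We have identified the optimal accuracy of private one-shot calibration up to logarithmic factors in $n$ and $\log B$. Collaboration can reduce the cost of privacy, but for large $B$ this requires more than selecting among locally proposed thresholds.

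Some questions remain open. Because of the factor $\log^6(nb)$, the dependence on $B$ in the first three regimes is resolved only when $\log B$ exceeds a power of $\log n$. We have not optimized this factor or evaluated the protocols empirically. Our messages have length polynomial in $B$, whereas FedCP²-QQ sends one bin, so the trade-off with message length deserves study. Finally, our lower bounds concern pure privacy with $\varepsilon\le1$ and the training-conditional guarantee (1). Other rates may hold under approximate privacy or for marginal validity alone.

# Appendix

## A. Proofs

### A.1 Proof of the Lower Bounds in Theorem 3.2

Fix an $(\eta,1/10)$-accurate protocol with $\eta>0$, and put $\omega=3\eta$. We may assume $\omega\le\min\{\alpha,1-\alpha\}$, since otherwise $\eta\ge c$. For a distribution $Q$ on $[B]$, define $\mu_Q$ and $\mu_0$ by

$$\mu_Q=(1-\alpha-\tfrac\omega2)\,\delta_1+(\alpha-\tfrac\omega2)\,\delta_B+\omega Q=(1-\omega)\mu_0+\omega Q,$$

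where $\delta_a$ is the point mass at $a$. Since $\eta<\omega/2$, condition (1) implies that, under $\mu_Q$,

$$\mathbb P(\min\operatorname{supp}Q\le\hat q\le\max\operatorname{supp}Q)\ge0.9.\tag{3}$$

Suppose that the support of $Q$ lies strictly to the left of the support of $Q'$. By (3), the two laws of the transcript (seed and messages) are at total variation distance at least $0.8$. By Pinsker's inequality, their KL divergence in either direction is at least $1$.

Fix the seed and one agent. Let $M_Q$ and $M_0$ be the laws of its message under $\mu_Q$ and $\mu_0$. Let $T\sim\mathrm{Bin}(n,\omega)$ be the number of its scores drawn from the component $Q$, and let $M_{Q,\ell}$ be the law of its message given $T=\ell$. Replacing these $\ell$ scores by fresh draws from $\mu_0$ gives

$$e^{-\ell\varepsilon}\le\frac{dM_{Q,\ell}}{dM_0}\le e^{\ell\varepsilon}.\tag{4}$$

We average over $T$, as in Karwa and Vadhan (2018). Since $e^\varepsilon-1\le2\varepsilon$,

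$$e^{-\lambda}\le\frac{dM_Q}{dM_0}\le e^\lambda,\qquad\lambda=2n\omega\varepsilon.\tag{5}$$

The divergence bounds below hold for every seed. They can therefore be summed over agents and averaged over the seed. It suffices to treat each term of $R$ separately.

**Sampling term.** Take $Q=\delta_1$ and $Q'=\delta_B$. The KL divergence between the laws of the full data sets is at most $2mn\omega^2/(\alpha(1-\alpha))$. It must be at least $1$, so $\omega\ge c/\sqrt{mn}$.

**Second and third terms.** Take $Q=\delta_a$ with $a$ uniform on $[B]$. By (3), the server recovers $a$ with probability at least $0.9$. By Fano's inequality, the mutual information between $a$ and the transcript is at least $0.9\log B-0.33\ge0.4\log B$.

By (5), $\mathrm{KL}(M_Q\|M_0)\le\lambda$. Adding the reverse divergence also gives $\mathrm{KL}(M_Q\|M_0)\le\lambda(e^\lambda-1)$. The mutual information is thus at most $2m\min\{\lambda,\lambda^2\}$. Hence $\lambda\ge c\max\{b/m,\sqrt{b/m}\}$, that is,

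$$n\omega\ge c\left(\frac b{m\varepsilon}+\sqrt b\,\sigma\right).\tag{6}$$

**Last term.** If $B=2$, then $b=4$ and (6) suffices. Let $B\ge3$, and suppose for now that $n\omega\le1/2$. Set $L=\lfloor B/3\rfloor$ and $H=\sum_{r=1}^L1/r\ge cb$. For $a\in\{L+1,\dots,2L\}$, define

$$Q_a^\pm=\frac1H\sum_{r=1}^L\frac1r\,\delta_{a\pm r}.$$

Let $M^y$ be the law of the message when one uniformly chosen score equals $y$ and the others are drawn from $\mu_0$. For a message $z$, put $f_z(y)=\frac{dM^y}{dM_0}(z)-1$ when $1\le y\le3L$, and $f_z(y)=0$ for all other integers. Privacy gives $|f_z|\le2\varepsilon$. Define

$$\mathcal Hf(a)=\sum_{r=1}^L\frac{f(a+r)-f(a-r)}r.$$

Expand $M_{Q_a^+}-M_{Q_a^-}$ according to the value of $T$. The terms with $T=0$ cancel. Those with $T=1$ contribute the density $\mathbb P(T=1)\,\mathcal Hf_z(a)/H$. By (4), the others contribute in absolute value at most

$$\mathbb E\big[(e^{\varepsilon T}-e^{-\varepsilon T})\mathbf 1_{T\ge2}\big]\le2\varepsilon\,\mathbb E[T(T-1)e^T]\le2e^3\varepsilon\,n(n-1)\omega^2.$$

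Moreover, $dM_{Q_a^-}/dM_0\ge\mathbb P(T=0)\ge1/2$. Bounding KL by $\chi^2$, we get

$$\mathrm{KL}(M_{Q_a^+}\|M_{Q_a^-})\le\frac{4(n\omega)^2}{H^2}\int(\mathcal Hf_z(a))^2\,dM_0(z)+C\varepsilon^2(n\omega)^4\mathbf 1_{n\ge2}.\tag{7}$$

The operator $\mathcal H$ is a convolution whose Fourier multiplier has modulus $2|\sum_{r\le L}\sin(r\theta)/r|$. For $0<\theta\le\pi$, the terms with $r\le1/\theta$ contribute at most $1$ to this sum. By summation by parts, the others contribute at most $\theta/\sin(\theta/2)\le\pi$. Parseval's identity gives

$$\frac1L\sum_{a=L+1}^{2L}(\mathcal Hf_z(a))^2\le\frac{4(1+\pi)^2}L\sum_yf_z(y)^2\le C\varepsilon^2.$$

For each $a$, the supports of $Q_a^-$ and $Q_a^+$ lie on opposite sides of $a$, so the transcripts have divergence at least $1$. Summing (7) over agents and averaging over $a$ yields

$$1\le Cm\varepsilon^2\left(\frac{(n\omega)^2}{H^2}+(n\omega)^4\mathbf 1_{n\ge2}\right).$$

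Including the case $n\omega>1/2$, we obtain $\omega\ge c\min\{1,b\sigma\}$ for $n=1$, and $n\omega\ge c\min\{1,b\sigma,\sqrt\sigma\}$ for $n\ge2$. If $\sigma\le1$, the latter is the required bound. If $\sigma>1$, then $\sqrt\sigma\le\sqrt b\,\sigma$ and (6) suffices. ∎

### A.2 Proof of Proposition 3.3

We keep the notation of Appendix A.1, again assuming $\omega\le\min\{\alpha,1-\alpha\}$, and index the agents by $j$. Under $Q=\delta_a$, (3) shows that some agent sends $a$ with probability at least $0.9$. Summing over $a$ and using (5),

$$0.9B\le\mathbb E\sum_{j=1}^m\sum_{a=1}^BM^{(j)}_{\delta_a}(\{a\})\le e^\lambda\,\mathbb E\sum_{j=1}^m\sum_{a=1}^BM_0^{(j)}(\{a\})=me^{6n\eta\varepsilon},$$

where the expectation is over the seed. Taking logarithms gives the result. ∎

### A.3 Proof of Lemma 4.1

Let $t^\pm=\min\{t:F(t)\ge p\pm\gamma\}$. Both lie in $[B]$.

If the search ends to the right of $t^+$, it moved right at the cut $t\ge t^+$ of an ancestor of $t^+$. There $F(t)\ge p+\gamma$, so this cut is misjudged. If it ends to the left of $t^-$, it moved left at the cut $t<t^-$ of an ancestor of $t^-$, and this cut is also misjudged.

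Otherwise $t^-\le\hat q\le t^+$. Then $F(\hat q)\ge1-\alpha$ and $F(\hat q-1)<1-\alpha+2\gamma$. ∎

### A.4 Proofs of Proposition 4.2 and Theorem 4.3

**Proposition 4.2.** A histogram has $\ell_1$ sensitivity $2$, so the protocol is private. Since $n\varepsilon^2\le2$, each $\hat\mu(v)$ has variance at most

$$\frac{2b}m\left(\frac1n+\frac8{n^2\varepsilon^2}\right)\le\tau^2:=\frac{20\,b\sigma^2}{n^2}.$$

Fix a path $v_0,\dots,v_b$. The error of $\widehat F$ at the cut of $v_{i-1}$ equals $\sum_{\ell<i}\zeta_\ell+\zeta_i'$. Here $\zeta_\ell$ is the error on the left sibling of $v_\ell$ (zero if there is none), and $\zeta'_i$ is the error on the left child of $v_{i-1}$.

The $\zeta_\ell$ are centered and independent, because they come from different groups. By Doob's inequality, the largest squared error along the path has expectation at most $2(4b\tau^2+b\tau^2)$. Markov's inequality and Lemma 4.1 with $\gamma=C\sqrt b\,\tau$ complete the proof. ∎

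**Theorem 4.3.** A given score is used in at most one of the three steps. Step 1 is the exponential mechanism with sensitivity $1$. Steps 2 and 3 are Laplace mechanisms with sensitivity $2$, for any value of $A_j$. The protocol is therefore $\varepsilon$-private.

Let $d_j=\operatorname{dist}(p,[F(A_j-1),F(A_j)])$. The empirical version of this distance has minimum $0$ over $[B]$. At $A_j$, it exceeds $2(\log B+y)/(N\varepsilon)$ with probability at most $e^{-y}$ (Dwork and Roth, 2014, Corollary 3.12). The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\|F_j-F\|_\infty\le C/\sqrt N$. Thus

$$\mathbb E\,d_j\le C\left(\frac b{n\varepsilon}+\frac1{\sqrt n}\right).\tag{8}$$

Consider one team, of size $m'=\lfloor m/k\rfloor\ge b$. Fix $t$, put $d=|F(t)-p|$, and condition on all anchors. The errors of the terms $D_j^\pm$ used at $t$ are centered and independent, with variances at most $C/n+C/(n\varepsilon)^2$.

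The interval $I_j$ used for agent $j$ satisfies $\mu(I_j)\le d+d_j$. Different depths use different agents, so

$$\mathbb E\big[(\hat\mu(I_j)-\mu(I_j))^2\mid\text{anchors}\big]\le\frac{Cb}{m'}\left(\frac{d+d_j}n+\frac b{n^2\varepsilon^2}\right).$$

We bound the average of these last errors by Jensen's inequality. Using (8), $\varepsilon\le1$ and $2bn^{-3/2}\le1/n+b^2/n^2$, we obtain

$$\mathbb E(\widehat F(t)-F(t))^2\le C\rho^2+\frac{Cbd}{m'n}\le C(\rho^2+\rho d),\qquad\rho=\frac1{\sqrt{m'n}}+\frac b{n\varepsilon\sqrt{m'}}.$$

A team can misjudge $t$ only if $d\ge\gamma$ and its error is at least $d$. By Markov's inequality, this has probability at most $1/4$ when $\gamma$ is a large enough multiple of $\rho$. By Hoeffding's inequality, the median of the $k$ teams misjudges $t$ with probability at most $e^{-k/8}\le\delta/(2b)$. Lemma 4.1 and $m'\ge m/(2k)$ give the result. ∎

### A.5 Proof of Lemma 4.5

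**Part 1.** Start from $n-1$ scores and add a score $y$. Only blocks whose top node $w$ contains $y$ are affected. Fix such a $w$ and a height $h$, and let $v$ range over the descendants of $w$ lying $h$ levels below it. Let $v_y$ be the one containing $y$.

Write $N$ and $N_v$ for the counts of $w$ and $v$ before the addition, and put $d=N-N_{v_y}$. If $N=0$, all these coordinates stay zero. Otherwise, let $\psi_v$ and $\psi'_v$ be the values of the minimum in (2) before and after the addition. The two sides of $(w,v)$ hold $N-N_v$ scores in total, and gain one exactly when $v\ne v_y$. The total change is therefore at most

$$\sum_{v\ne v_y}\psi_v'+\sum_{v\ne v_y}N\,|\psi'_v-\psi_v|+d\,|\psi'_{v_y}-\psi_{v_y}|.$$

For $v\ne v_y$, we have $\psi'_v\le\frac{KN_v}{N+1}$ and $|\psi'_v-\psi_v|\le\frac{KN_v}{N(N+1)}$. Also $|\psi'_{v_y}-\psi_{v_y}|\le\frac{Kd}{N(N+1)}$. The total change is thus at most

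$$\frac{3Kd}{N+1}\le3K\sum_{\ell=N_{v_y}+1}^{N}\frac1{\ell+1}.$$

The left side is at most $3K$. For a fixed $h$, the ranges of $\ell$ are disjoint along the path to $y$ and contained in $\{1,\dots,n-1\}$. The right sides therefore add up to at most $3K\log n$. There are $1+\log_2b$ heights, and a replacement is one removal followed by one addition. This proves both bounds.

**Part 2.** We may assume $\mu(w)>0$. Let $N'$ denote counts among $n-1$ independent scores. By symmetry,

$$\mathbb E\,\Phi_j(w,v,I)=x(I)\;\mathbb E\min\left\{1,\frac{KN'(v)}{N'(w)+1}\right\}.$$

The indicator $\mathbf 1\{N'(v)\ge1\}$ has mean $\kappa(x(v))$. The minimum equals this indicator unless $1\le N'(v)<(N'(w)+1)/K$.

That event forces $N'(w)\ge K$ and, as $K\ge24$, also $N'(v)<N'(w)/12$. Given $N'(w)$, the count $N'(v)$ is binomial with success probability at least $1/6$. By Chernoff's bound, the event has probability at most $e^{-K/48}\le(nb)^{-2}$. Since $x(I)\le n$, the claim follows. ∎

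### A.6 Proof of Theorem 4.6

The node counts have sensitivity $2r$, and $\Phi_j$ has sensitivity $\Delta$. Each release is $\varepsilon/2$-private, so the protocol is $\varepsilon$-private.

By Lemma 4.1, it remains to show that, for each fixed $t$, we have $|\widehat F(t)-F(t)|\le C\Lambda^6R$ with probability at least $1-\delta/(2b)$. The hypothesis $m\varepsilon^2\le b^4$ gives $\sigma\ge b^{-2}$, and hence $u\ge1/b$.

**Step 1: concentration.** Consider the $2b$ non-root nodes that lie on the path to $t$ or are siblings of such nodes. Consider also the at most $3b$ blocks that Visit could use. Call a block $(w,v)$ *flat* if $x(v)\ge x(w)/6$. These collections are deterministic.

We use two standard bounds, each failing with probability at most $e^{-2\Lambda}$.

- An average of $\ell$ independent Laplace variables of scale $\beta$ is at most $C\beta(\sqrt{\Lambda/\ell}+\Lambda/\ell)$ in absolute value.
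- A martingale started at zero, with increments bounded by $a$ and total conditional variance at most $V$, is at most $C(\sqrt{V\Lambda}+a\Lambda)$ in absolute value (Freedman, 1975).

For a node $v$, the sampling error of $\hat x(v)$ is at most $C(\sqrt{x(v)\Lambda/g}+\Lambda/g)$. Adding the noise and taking $C_0$ large enough gives

$$|\hat x(v)-x(v)|\le\min\left\{\frac{x(v)}{10}+u_0,\ \ u_0\big(1+\sqrt{x(v)}\big)\right\}.\tag{9}$$

For a side $I$ of a flat block, reveal the $mn$ scores one at a time in the Doob martingale of $\sum_j\Phi_j(w,v,I)$. As a function of one score, this sum is constant outside $w$ and has oscillation at most $6K$. Each increment is therefore bounded by $6K$ and has conditional variance at most $36K^2\mu(w)$. The sampling error of $\widehat\Phi$ is thus at most $CK(\sqrt{\Lambda x(w)/m}+\Lambda/m)$.

Since $\Delta\le C\Lambda^3$, the averaged noise is at most $C\Lambda^4\sigma$. By Lemma 4.5, the bias is at most $b^{-2}\le\sigma$. For $C_0$ large enough,

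$$\big|\widehat\Phi(w,v,I)-x(I)\,\kappa(x(v))\big|\le u_1+C\Lambda^{3/2}\sqrt{x(v)/m}.\tag{10}$$

We have used at most $16b$ deviation bounds. They all hold except with probability at most $16be^{-2\Lambda}\le\delta/(2b)$. From now on we work on this event.

**Step 2: only flat blocks are used, and few of them.** Consider a call that does not halt, with $w=v_i$ and $v=v_{i+h}$. From $\hat x(w)\ge u\ge100u_0$ and (9), we get

$$x(w)\ge0.9u,\qquad u_0\le x(w)/90,\qquad0.88\,x(w)\le\hat x(w)\le1.12\,x(w).$$

If rule 2 applies, then $1.1\,x(v)\ge(0.22-1/90)\,x(w)$, so the block is flat. If it does not, then $0.9\,x(v)\le(0.28+1/90)\,x(w)$, so $x(v)\le x(w)/2$. In particular, under rule 4 the sibling holds at least half the mass of $w$. Hence every block used is flat, and its bottom node has $x\ge0.15u$.

For a fixed $h$, the blocks split by rule 3 occupy disjoint ranges of depths. Along each of them, $x$ drops by a factor of at least two, from a value in $[0.9/b,n]$. Since $x$ is nonincreasing along the path, there are at most $C\Lambda$ such blocks. Summing over $h$, there are at most $C\Lambda^2$ splits. The number of updates exceeds the number of splits by at most one, so it is also at most $C\Lambda^2$.

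**Step 3: error of one update.** Let $I$ be a side of a block $(w,v)$ that is used, and write $x=x(v)$ and $\hat x=\hat x(v)$. Then $x(I)\le5x$, and (9) gives $\hat x\ge x/2$. For $y\in[0,n]$, we have $\kappa(y)\ge1-e^{-y/2}$ and $0\le\kappa'(y)\le e^{2-y}$. Consequently,

$$\kappa(\hat x)\ge\tfrac15\min\{1,x\},\qquad|\kappa(\hat x)-\kappa(x)|\le e^{2-x/2}\,u_0(1+\sqrt x).$$

Together with (10), this gives

$$\left|\frac{\widehat\Phi(w,v,I)}{\kappa(\hat x)}-x(I)\right|\le C\,\frac{u_1+\Lambda^{3/2}\sqrt{x/m}+xe^{-x/2}(1+\sqrt x)\,u_0}{\min\{1,x\}}.$$

If $x\ge1$, the right side is at most $C(u_1+\Lambda^{3/2}\sqrt{n/m}+u_0)$. If $x<1$, we use $\Lambda^{3/2}/\sqrt m\le u_1$ and $x\ge0.15\sqrt{u_1}$ to bound it by $C(\sqrt{u_1}+u_0)$. In both cases, the error is at most

$$E=C\big(u_0+u_1+\sqrt{u_1}+\Lambda^{3/2}\sqrt{n/m}\big).$$

**Step 4: conclusion.** When the current node is the interval $[a,a']$, the pair $(y_-,y_+)$ estimates $(nF(a-1),nF(a'))$. It is exact at the root. Each update increases the larger of the two errors by at most $E$.

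The recursion either reaches the leaf $t$ or halts at an ancestor $w$ of $t$ with $\hat x(w)<u$. In the second case, (9) gives $x(w)\le2u$. Therefore

$$n\,|\widehat F(t)-F(t)|\le C\Lambda^2E+2u.$$

Whether $m\ge b$ or $m<b$, we have $u_0\le C\Lambda\big(\sqrt b\,\sigma+b/(m\varepsilon)\big)$. Substituting this and $u_1=C_0\Lambda^4\sigma$,

$$|\widehat F(t)-F(t)|\le\frac{C\Lambda^6}n\left(\sqrt{\frac nm}+\frac b{m\varepsilon}+\sqrt b\,\sigma+\sqrt\sigma\right).$$

Since $\sigma\ge b^{-2}$, we have $\sqrt\sigma=\min\{b\sigma,\sqrt\sigma\}$, and the right side equals $C\Lambda^6R$. ∎
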